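# A SHORT PROOF OF THE ERROR BOUND FOR STRATIFIED MONTE CARLO INTEGRATION OVER $\mathbb{R}^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Gajda, Li, Plaskota, and Wasilkowski on stratified sampling in concentric rings. The integrand is an isotropic fractional Wiener process with parameter $0<\beta\le 1/2$. The weight $\rho$ is nonnegative and isotropic, its profile is locally Riemann integrable and eventually nonincreasing, and $A=\int\|\mathbf x\|^\beta\rho(\mathbf x)\,d\mathbf x$ is finite. The theorem says that $n$ samples suffice for a root mean square error of at most $(A+o(1))\,n^{-1/2}$. The proof uses a single sequence of rings and rounds the sample sizes down, which makes a separate treatment of the tail unnecessary.

## 1. Introduction

A classical way to reduce the error of Monte Carlo integration is to split the domain into strata and sample each of them separately; see, e.g., [3, 4]. For weighted integrals

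$$I_\rho(f)=\int_{\mathbb R^d} f(\mathbf x)\,\rho(\mathbf x)\,d\mathbf x,\qquad \rho(\mathbf x)=\omega(\|\mathbf x\|),$$

with $\|\cdot\|$ the Euclidean norm, the natural strata are concentric rings. Finitely many points must leave infinitely many rings empty, so the resulting method has a bias as well as a variance.

Gajda, Li, Plaskota, and Wasilkowski [2] analyzed this method when $f$ is an isotropic fractional Wiener process with parameter $0<\beta\le1/2$. Under mild regularity conditions on $\omega$, recalled in Section 2, they proved that an error of at most $(A+o(1))\,n^{-1/2}$ is attainable with $n$ points whenever

$$A:=\int_{\mathbb R^d}\|\mathbf x\|^\beta\rho(\mathbf x)\,d\mathbf x<\infty. \tag{1}$$

Their proof, the only one we know of, adapts a univariate argument of Plaskota, Ritter, and Wasilkowski [5]. Its length has three sources.

1. The space is split into a ball and its complement. The two parts have different partitions, different budgets, and separate error analyses.

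2. The sample sizes are rounded up, so the outer rings have to be cut off. To control the cutoff, their weights are rearranged in nonincreasing order and the sum of squares of the omitted weights is estimated. This is combined with a bound for a quadratic form, for which [2] refers to [5].

3. Four parameters must tend to infinity at compatible rates: the radius of the ball, the number of inner rings, and the two budgets. For this step, too, [2] refers to [5].

The purpose of this note is to give a proof that needs none of these steps. We attach a weight $a_i$ to the $i$th ring and give the ring one point for each *whole* multiple of $h=n^{-1}\sum_j a_j$ contained in $a_i$. The budget is then never exceeded, and a ring can be empty only if $a_i<h$. As a result, the variance lost to rounding and the squared bias are both bounded by a multiple of the same quantity,

$$h\sum_{i=1}^\infty\min(a_i,h).$$

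This is $o(1/n)$ for every summable sequence $\{a_i\}$, in whatever order and however slowly it decays.

We now say what is borrowed. The weights $a_i$, the variance bound $a_i^2/n_i$, and the geometric decay of the covariance between distant rings all appear in [2], which credits [5] for its approach. We prove these bounds again below, and use no result of either paper. Sampling in proportion to volume times standard deviation goes back to Neyman [4]. Rounding down is also a familiar device; for instance, Dũng and Nguyen [1] use it for deterministic quadratures with Gaussian weight. Our contribution is the observation that, on one shifted geometric sequence of rings, it removes the three steps listed above.

## 2. The algorithm

The setting is that of [2]. Let $0<\beta\le 1/2$, and let $f$ be the centered Gaussian process on $\mathbb R^d$, taken with continuous paths, whose covariance is

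$$K(\mathbf x,\mathbf y)=\tfrac12\left(\|\mathbf x\|^{2\beta}+\|\mathbf y\|^{2\beta}-\|\mathbf x-\mathbf y\|^{2\beta}\right).$$

Besides (1), the profile $\omega:[0,\infty)\to[0,\infty)$ is required to be

- Riemann integrable on bounded intervals, and hence locally bounded and continuous almost everywhere;
- nonincreasing on $[T,\infty)$ for some $T>0$.

An algorithm is specified by radii $0=r_0<r_1<\cdots$ tending to infinity and by nonnegative integers $n_i$ with $\sum_{i\ge1} n_i=n$. It draws $n_i$ uniformly distributed points $\mathbf t_{i,s}$ from the ring

$$P_i=\{\mathbf x\in\mathbb R^d: r_{i-1}\le\|\mathbf x\|<r_i\},$$

all points being independent of each other and of $f$, and returns

$$\mathcal Q_n(f)=\sum_{i:\,n_i\ge1}\frac{\operatorname{Vol}(P_i)}{n_i}\sum_{s=1}^{n_i}f(\mathbf t_{i,s})\,\rho(\mathbf t_{i,s}).$$

Averaging over both $f$ and the points, we put

$$\operatorname{error}(\mathcal Q_n)=\left(\mathbb E\,(I_\rho(f)-\mathcal Q_n(f))^2\right)^{1/2}.$$

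Since $\mathbb E|f(\mathbf x)f(\mathbf y)|\le\|\mathbf x\|^\beta\|\mathbf y\|^\beta$, we have $\mathbb E\big(\int|f|\rho\big)^2\le A^2$. Thus $I_\rho(f)$ exists almost surely, and expectations may be interchanged with the integrals below.

We can now state Theorem 1 of [2].

**Theorem 1.** *Under the assumptions of this section, the radii $r_i$ and sample sizes $n_i$ can be chosen for each $n\ge1$ so that the corresponding $n$-point algorithms $\mathcal Q_n^*$ satisfy*

$$\limsup_{n\to\infty}\sqrt n\cdot\operatorname{error}(\mathcal Q_n^*)\le\int_{\mathbb R^d}\|\mathbf x\|^\beta\rho(\mathbf x)\,d\mathbf x=d\,c_d\int_0^\infty t^{d-1+\beta}\omega(t)\,dt,$$

*where $c_d$ is the volume of the unit ball.*

## 3. Proof

The equality is integration in polar coordinates. For the inequality we may assume that $\omega\not\equiv0$. Given $1<q\le5/4$, set

$$r_i=q^i-1,\qquad \omega_i=\sup_{P_i}\rho,\qquad a_i=\operatorname{Vol}(P_i)\,r_i^\beta\,\omega_i,\qquad S_q=\sum_{i=1}^\infty a_i>0.$$

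**The rings.** We first check that

$$S_q<\infty\qquad\text{and}\qquad\lim_{q\to1}S_q=A. \tag{2}$$

Write $S_q=\int g_q$, where $g_q=r_i^\beta\omega_i$ on $P_i$. If $\mathbf x\in P_i$ and $t=\|\mathbf x\|$, then

$$r_i-r_{i-1}=(q-1)(1+r_{i-1})\le(q-1)(1+t).$$

Hence $g_q(\mathbf x)\to t^\beta\omega(t)$ as $q\to1$ whenever $\omega$ is continuous at $t$, and so for almost every $\mathbf x$. Let $R=\max(1,2T)$. For $t\ge R$ the width of the ring is at most $t/2$, so $g_q(\mathbf x)\le(2t)^\beta\omega(t/2)$. This is an integrable function of $\mathbf x$ by (1). For $t<R$ we have $r_i\le2R$, so $g_q(\mathbf x)\le(2R)^\beta\sup_{[0,2R]}\omega$. Dominated convergence gives (2).

**The sample sizes.** Put $h=S_q/n$. Take $n_i=\lfloor a_i/h\rfloor$ for $i\ge2$, and give the remaining $n_1=n-\sum_{i\ge2}n_i\ge a_1/h$ points to the first ring. This defines an algorithm $\mathcal Q_{n,q}$ with exactly $n$ points, and

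$$a_i<(n_i+1)\,h\qquad\text{for all } i\ge1. \tag{3}$$

**The error.** Let $U=\{i:n_i=0\}$. For fixed $f$, the estimates on the sampled rings are independent and unbiased. The $i$th has variance at most $n_i^{-1}\operatorname{Vol}(P_i)\int_{P_i}f^2\rho^2$, and the omitted part of the integral is $\sum_{i\in U}\int_{P_i}f\rho$. We add the variances to the squared bias and average over $f$, using $\mathbb Ef(\mathbf x)^2\le r_i^{2\beta}$ on $P_i$. This gives

$$\operatorname{error}(\mathcal Q_{n,q})^2\le\sum_{i\notin U}\frac{a_i^2}{n_i}+\sum_{i,j\in U}\int_{P_i}\int_{P_j}K(\mathbf x,\mathbf y)\rho(\mathbf x)\rho(\mathbf y)\,d\mathbf y\,d\mathbf x. \tag{4}$$

In the first sum, two applications of (3) yield

$$\frac{a_i^2}{n_i}\le h\Big(a_i+\frac{a_i}{n_i}\Big)\le h\,a_i+2h\min(a_i,h).$$

For the second sum, note that $\|\mathbf y\|^{2\beta}\le\|\mathbf x\|^{2\beta}+\|\mathbf x-\mathbf y\|^{2\beta}$ because $2\beta\le1$. Thus $K(\mathbf x,\mathbf y)\le\|\mathbf x\|^{2\beta}$. Since $r_i\le q^{i-j}r_j$ for $i\le j$, and $K$ is symmetric,

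$$K(\mathbf x,\mathbf y)\le q^{-\beta|i-j|}\,r_i^\beta r_j^\beta\qquad\text{for } \mathbf x\in P_i,\ \mathbf y\in P_j. \tag{5}$$

By (3), $a_j<h$ for every $j\in U$. The second sum in (4) is therefore at most

$$\sum_{i,j\in U}q^{-\beta|i-j|}a_ia_j\le C_q\,h\sum_{i\in U}a_i=C_q\,h\sum_{i\in U}\min(a_i,h),$$

where $C_q=\sum_{k\in\mathbb Z}q^{-\beta|k|}<\infty$. Adding the two estimates and multiplying by $n=S_q/h$, we obtain

$$n\cdot\operatorname{error}(\mathcal Q_{n,q})^2\le S_q^2+(2+C_q)\,S_q\sum_{i=1}^\infty\min\Big(a_i,\frac{S_q}{n}\Big). \tag{6}$$

For fixed $q$, the last series tends to zero as $n\to\infty$, because its terms do and are dominated by the summable sequence $\{a_i\}$.

Finally, let $\mathcal Q_n^*$ have the smallest error among the $n$ algorithms $\mathcal Q_{n,q_k}$, where $q_k=1+4^{-k}$ and $1\le k\le n$. By (6),

$$\limsup_{n\to\infty}\sqrt n\cdot\operatorname{error}(\mathcal Q_n^*)\le S_{q_k}\qquad\text{for every } k\ge1.$$

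By (2), the right side tends to $A$ as $k\to\infty$. $\qquad\blacksquare$

## 4. A remark on larger $\beta$

The restriction $\beta\le1/2$ was used only for (5), and Theorem 1 remains true for $1/2<\beta<1$ under the same assumptions on the weight. Indeed, for such $\beta$ and $\|\mathbf x\|\le\|\mathbf y\|$, the mean value theorem gives

$$2K(\mathbf x,\mathbf y)\le\|\mathbf x\|^{2\beta}+\|\mathbf y\|^{2\beta}-(\|\mathbf y\|-\|\mathbf x\|)^{2\beta}\le3\,\|\mathbf x\|\,\|\mathbf y\|^{2\beta-1}.$$

Since $r_ir_j^{2\beta-1}=(r_i/r_j)^{1-\beta}r_i^\beta r_j^\beta$, inequality (5) holds with $\tfrac32q^{-(1-\beta)|i-j|}$ in place of $q^{-\beta|i-j|}$. Only the value of $C_q$ changes.

## References

1. D. Dũng and V. K. Nguyen, Optimal numerical integration and approximation of functions on $\mathbb R^d$ equipped with Gaussian measure, arXiv:2207.01155.
2. P. Gajda, Y. Li, L. Plaskota, and G. W. Wasilkowski, A Monte Carlo algorithm for weighted integration over $\mathbb R^d$, *Math. Comp.* **73** (2004), pp. 813–825.
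3. S. Haber, A modified Monte-Carlo quadrature, *Math. Comp.* **20** (1966), pp. 361–368.
4. J. Neyman, On the two different aspects of the representative method, *J. Roy. Statist. Soc.* **97** (1934), pp. 558–625.
5. L. Plaskota, K. Ritter, and G. W. Wasilkowski, Optimal designs for weighted approximation and integration of stochastic processes on $[0,\infty)$, *J. Complexity* **20** (2004), pp. 108–131. (Cited here as described in [2].)
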